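\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\G{\mathbb{G}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Ac{\mathcal{A}}
\def\Cc{\mathcal{C}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\d{\mathrm{d}}
\def\e{\mathrm{e}}

\begin{document}

\title{Optimal ESG disclosure contracts on signals and a traded factor:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Ben Tahar, Possama\"i, and Tan, which identifies an explicit linear contract as optimal for a risk-averse principal facing $n$ heterogeneous agents. The proof covers all the contracts over which those authors optimise, and all contract--equilibrium pairs that depend only on the disclosure signals and the traded factor. One bounded deviation determines the agents' actions, and one pathwise inequality bounds the principal's utility. No dynamic programming, backward SDE, localisation, or moment condition on contracts is needed, and uniqueness within this class follows at once. The argument also shows that some restriction on information is necessary. If contracts may use every underlying Brownian motion, the same contract remains optimal exactly when $n=1$ or all correlations vanish, and we compute the optimum in the other cases.
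\end{abstract}

\section{Introduction}

Rewarding ESG disclosure exposes the disclosing agents to measurement noise. When that noise is correlated with a traded climate factor, the contract can hedge part of it. Ben Tahar, Possama\"i, and Tan \cite{BPT} study this trade-off for $n$ agents who control the drifts of signals $Q^1,\dots,Q^n$, each correlated with a traded factor $S$. All parties have exponential utility. Their main result, \cite[Theorem 2.1]{BPT}, states that the optimal payments are affine in $Q_T$ and $\log S_T$, and gives the coefficients in closed form.

\medskip
Their proof has three parts. Nash equilibria are first described by a system of quadratic backward SDEs, through a theorem of Hern\'andez Santib\'a\~nez \cite{HS} which rests on dynamic programming and on moment conditions. The principal's problem is then reduced to a static one, under the assumption that a stochastic exponential attached to each competing contract is a true martingale. Finally, a block linear system of size $n^2+n$ is solved.

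\medskip
We replace the first two parts by two applications of the fact that a stochastic exponential has mean at most one. For an agent, this inequality shows directly that a bounded step towards his pointwise best response is profitable. For the principal, it points the wrong way when applied to her own utility, which is the reason for the martingale assumption. We apply it instead to one exponential per agent, measuring how far his contract is from the candidate optimum, and the direction is then the right one. Apart from this, we only need Girsanov's theorem and It\^o's representation theorem. The third part takes a few lines once exposures are written in an orthogonal basis.

\medskip
The ingredients have a long history. Optimality of linear contracts is due to Holmstr\"om and Milgrom \cite{HM}. The representation \eqref{eq:pay} below goes back to them and to Sch\"attler and Sung \cite{SS}; see Koo, Shim, and Sung \cite{KSS} and \'Elie and Possama\"i \cite{EP} for several agents, and Cvitani\'c, Possama\"i, and Touzi \cite{CPT} for the general theory. Our treatment of the agents is closest to Sannikov \cite{San}, from whom we take the idea of representing utility along the proposed action and then exhibiting a better one. Our bound for the principal adapts the tangent-line and budget-constraint argument of portfolio theory, see Karatzas, Lehoczky, and Shreve \cite{KLS} and Cox and Huang \cite{CH}. Martin and R\'eveillac \cite{MR} give a direct proof by inequalities when actions are observable. More recently, Huang and Touzi \cite{HT} reduce a single-agent exponential problem to a quadratic backward SDE, and Ekren and Nadtochiy \cite{EN} avoid martingale representation in discrete time by using dynamic programming.

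\medskip
The scope of the theorem needs a word of explanation. The model has $2n$ Brownian motions, whereas $(Q,S)$ has dimension $n+1$. The introduction and the proof in \cite{BPT} concern contracts written on $Q$ and $S$, and in \cite{HS} both contracts and actions are adapted to the output. The formal definition in \cite{BPT}, however, lets contracts depend on all $2n$ Brownian motions. Read in that literal way, the theorem is false whenever $n\ge2$ and some correlation is non-zero. We prove it on a class $\Cc$ which contains both the whole optimisation domain used in \cite{BPT} and every feasible contract--equilibrium pair adapted to $(Q,S)$.

\medskip
The paper thus makes three contributions. First, it proves the theorem on $\Cc$, explicit coefficients included, from textbook stochastic calculus. Second, it removes the moment and martingale conditions on competing contracts, and obtains uniqueness in $\Cc$. Third, it solves the problem in which all the Brownian motions are contractible. Section~\ref{sec:model} presents the model and proves the theorem, and Section~\ref{sec:info} treats the unrestricted problem. The appendix contains the proof of a classical lemma and the computation of the coefficients.

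{\small\paragraph{Notation and conventions.}
We fix $n\ge1$, positive constants $T$, $s_0$, $\sigma$, $\gamma_{\rm P}$, a drift $\mu\in\R$, and $q_0,r\in\R^n$. Unless otherwise indicated, indices and sums run over $\{1,\dots,n\}$. For each $i$, the constants $\nu_i$, $c_i$, $\gamma_i$ are positive and $\rho_i\in(-1,1)$. The index $0$ refers to the principal, with $\gamma_0\coloneqq\gamma_{\rm P}/n$. The canonical basis of $\R^{2n}$ is $(e_1,\dots,e_{2n})$, norms are Euclidean, and vector inequalities are componentwise. An \emph{integrand} is a progressively measurable process $\phi$ with $\int_0^T\|\phi_t\|^2\d t<\infty$ a.s. Random variables are identified a.s., and integrands $\d t\otimes\d\P$--a.e. All the probability measures below are equivalent.\par}

\section{Principal--multiagent model}\label{sec:model}

Let $X=(B^1,\dots,B^n,W^1,\dots,W^n)$ be a $2n$-dimensional $\P$--Brownian motion, with completed filtration $\F=(\Fc_t)_{t\in[0,T]}$. To write the model of \cite{BPT} in vector form, set $b_i\coloneqq\sigma\rho_i/\sqrt n$ and
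\[
u_i\coloneqq\frac1{\nu_i}\bigg(e_i-\frac{\rho_i\,e_{n+i}}{\sqrt{1-\rho_i^2}}\bigg),\quad
w\coloneqq\frac{\sigma}{\sqrt n}\sum_j\sqrt{1-\rho_j^2}\,e_{n+j},\quad
v\coloneqq w+\sum_jb_je_j,\quad
\nu\coloneqq\sum_j\nu_je_j.
\]
Then $\nu_je_j\cdot u_i=\mathbf 1_{\{i=j\}}$, $w\cdot u_i=-b_i/\nu_i$, $v\cdot u_i=0$, and $\|v\|=\sigma$. The signals and the traded factor are
\[
Q^i_t\coloneqq q^i_0+\nu_iB^i_t,\qquad S_t\coloneqq s_0\exp\big((\mu-\sigma^2/2)t+v\cdot X_t\big).
\]
Their completed filtration $\G=(\Gc_t)_{t\in[0,T]}$ is that of the orthogonal projection of $X$ on
\[
H\coloneqq\mathrm{span}(e_1,\dots,e_n,w).
\]

For an $\R^n$-valued integrand $\alpha$ and an $\R^{2n}$-valued integrand $\phi$, put
\[
\theta^\alpha\coloneqq\sum_i\alpha^iu_i,\quad
X^\alpha\coloneqq X-\int_0^\cdot\theta^\alpha_t\,\d t,\quad
\Ec^\alpha(\phi)\coloneqq\exp\bigg(\int_0^T\phi_t\cdot\d X^\alpha_t-\frac12\int_0^T\|\phi_t\|^2\d t\bigg).
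\]
Expanding the square gives
\begin{equation}\label{eq:prod}
\Ec^0(\theta^\alpha+\phi)=\Ec^0(\theta^\alpha)\,\Ec^\alpha(\phi).
\end{equation}
The set $\Ac$ of joint actions consists of those $\alpha$ for which $\Ec^0(\theta^\alpha)$ is the $\P$-density of a probability measure $\P^\alpha$, whose expectation we denote by $\E^\alpha$. For such $\alpha$, Girsanov's theorem makes $X^\alpha$ a $\P^\alpha$--Brownian motion, and
\begin{equation}\label{eq:dyn}
\d Q^i_t=\alpha^i_t\,\d t+\nu_ie_i\cdot\d X^\alpha_t,\qquad \d S_t/S_t=\mu\,\d t+v\cdot\d X^\alpha_t.
\end{equation}
Since positive local martingales are supermartingales, and by Novikov's criterion,
\begin{equation}\label{eq:mean}
\E^\alpha[\Ec^\alpha(\phi)]\le1,\quad\text{with equality if $\phi$ is bounded.}
\end{equation}
We use It\^o's representation theorem in the following classical form, derived in the appendix for completeness.

\begin{lemma}[Exponential representation]\label{lem:rep}
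Let $\alpha\in\Ac$, and let $\zeta>0$ be $\Fc_T$-measurable with $\E^\alpha[\zeta]=1$. Then $\zeta=\Ec^\alpha(\phi)$ for some integrand $\phi$. If $\zeta$ is $\Gc_T$-measurable and $\alpha$ is $\G$-adapted, then $\phi$ can be taken $\G$-adapted and $H$-valued.
\end{lemma}

\subsection{Problem of the agents}

A contract is an $\R^n$-valued, $\Fc_T$-measurable random variable $\xi$, and it pays $\xi^iS_T$ to agent $i$. With $U_i(a)\coloneqq-\e^{-\gamma_ia}$, his utility under $\alpha\in\Ac$ is
\[
J_i(\xi,\alpha)\coloneqq\E^\alpha\bigg[U_i\bigg(\xi^iS_T-\frac{c_i}2\int_0^T(\alpha^i_t)^2\d t\bigg)\bigg]\in[-\infty,0).
\]
The pair $(\xi,\alpha)$ is \emph{feasible} if $\alpha$ is a Nash equilibrium in which every agent participates. That is, for each $i$, we have $J_i(\xi,\alpha)\ge U_i(r_i)$, and $J_i(\xi,\alpha)\ge J_i(\xi,\beta)$ whenever $\beta\in\Ac$ differs from $\alpha$ only in coordinate $i$.

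\medskip
Let $y\in\R^n$, and let $x=(x^1,\dots,x^n)$ be a family of $\R^{2n}$-valued integrands, which we call exposures. A pair $(\xi,\alpha)$ with $\alpha\in\Ac$ is \emph{generated by} $(y,x)$ if, for every $i$,
\begin{gather}
\xi^iS_T=y_i+\int_0^Tx^i_t\cdot\d X^\alpha_t+\frac12\int_0^T\big(\gamma_i\|x^i_t\|^2+c_i(\alpha^i_t)^2\big)\d t,\label{eq:pay}\\
c_i\alpha^i=x^i\cdot u_i.\label{eq:ic}
\end{gather}

\begin{proposition}[Equilibrium actions]\label{prop:agents}
$(i)$ Every feasible pair is generated by some $(y,x)$ with $y\ge r$. If $\xi$ is $\Gc_T$-measurable and $\alpha$ is $\G$-adapted, then $x$ can be taken $H^n$-valued.

$(ii)$ For every constant $x\in(\R^{2n})^n$, the pair generated by $(r,x)$ is feasible.
\end{proposition}

\begin{proof}
Suppose for the moment only that \eqref{eq:pay} holds. Let $\beta\in\Ac$ differ from $\alpha$ only in coordinate $i$, and put $h\coloneqq\beta^i-\alpha^i$ and $D\coloneqq x^i\cdot u_i/c_i-\alpha^i$. Substituting $\d X^\alpha=\d X^\beta+hu_i\,\d t$ in \eqref{eq:pay} gives
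\begin{equation}\label{eq:dev}
J_i(\xi,\beta)=U_i(y_i)\,\E^\beta\bigg[\Ec^\beta(-\gamma_ix^i)\exp\bigg(-\gamma_ic_i\int_0^T\Big(h_tD_t-\frac{h_t^2}2\Big)\d t\bigg)\bigg].
\end{equation}

$(i)$ Define $y_i\ge r_i$ by $U_i(y_i)=J_i(\xi,\alpha)$. Lemma~\ref{lem:rep} provides $x^i$, with values in $H$ in the $\G$-adapted case, such that
\[
U_i\bigg(\xi^iS_T-\frac{c_i}2\int_0^T(\alpha^i_t)^2\d t\bigg)=U_i(y_i)\,\Ec^\alpha(-\gamma_ix^i).
\]
This is \eqref{eq:pay}. Now choose $h\coloneqq\max(-1,\min(D,1))$. As $h$ is bounded, $\beta\in\Ac$ by \eqref{eq:prod} and \eqref{eq:mean}. Moreover $hD-h^2/2\ge h^2/2$. Unless $D=0$ a.e., the expectation in \eqref{eq:dev} is therefore strictly smaller than $\E^\beta[\Ec^\beta(-\gamma_ix^i)]\le1$, and the deviation is profitable because $U_i(y_i)<0$. Hence $D=0$, which is \eqref{eq:ic}.

\medskip
$(ii)$ The action defined by \eqref{eq:ic} is constant, so it lies in $\Ac$. Here $D=0$ and $\E^\beta[\Ec^\beta(-\gamma_ix^i)]=1$. The expectation in \eqref{eq:dev} is thus at least $1$ for every deviation $\beta$, and equals $1$ for $\beta=\alpha$.
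\end{proof}

\subsection{Problem of the principal}

The principal has risk aversion $\gamma_{\rm P}$ over her average payoff, and selects the equilibrium. Her criterion is
\[
J_{\rm P}(\xi,\alpha)\coloneqq-\E^\alpha\big[\e^{-\gamma_0\Pi}\big],\qquad \Pi\coloneqq\sum_i\big(Q^i_T-\xi^iS_T\big).
\]

\subsubsection{Reduction to a static problem}

Given exposures $x$, the principal is left with $x^0\coloneqq\nu-\sum_ix^i$. Define the strictly concave quadratic function
\[
g(x)\coloneqq\sum_{i=1}^n\frac{1-(1-x^i\cdot u_i)^2}{2c_i}-\sum_{i=0}^n\frac{\gamma_i}2\|x^i\|^2,\qquad x\in(\R^{2n})^n.
\]

\begin{proposition}[Constant exposures are optimal]\label{prop:principal}
Let $E$ be a linear subspace of $\R^{2n}$, let $x^\star$ be the maximiser of $g$ on $E^n$, and set $V\coloneqq\sum_i(q^i_0-r_i)+Tg(x^\star)$. If $(\xi,\alpha)$ is generated by $(y,x)$, where $y\ge r$ and $x$ is $E^n$-valued, then
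\[
J_{\rm P}(\xi,\alpha)\le-\e^{-\gamma_0V},
\]
with equality if and only if $y=r$ and $x=x^\star$.
\end{proposition}

\begin{proof}
By \eqref{eq:dyn}, \eqref{eq:pay}, and \eqref{eq:ic},
\[
\Pi=\sum_i(q^i_0-y_i)+\int_0^Tx^0_t\cdot\d X^\alpha_t+\int_0^T\Big(g(x_t)+\frac{\gamma_0}2\|x^0_t\|^2\Big)\d t.
\]
Put $p\coloneqq\gamma_0x^{\star,0}$ and $\Delta^i\coloneqq x^i-x^{\star,i}$ for $i\in\{0,\dots,n\}$, so that $\Delta^0=-\sum_i\Delta^i$. Expanding $g$ at its maximiser gives $g(x)\le g(x^\star)-\sum_{i=0}^n\gamma_i\|\Delta^i\|^2/2$, that is
\[
g(x)+\frac{\gamma_0}2\|x^0\|^2\le g(x^\star)+\frac{\|p\|^2}{2\gamma_0}-\sum_i\Big(p\cdot\Delta^i+\frac{\gamma_i}2\|\Delta^i\|^2\Big).
\]
In terms of $L\coloneqq\Ec^\alpha(-p)$ and $L_i\coloneqq\Ec^\alpha(-p-\gamma_i\Delta^i)$, these two displays and $y\ge r$ yield
\[
\Pi\le V-\frac1{\gamma_0}\log L+\sum_i\frac1{\gamma_i}\log\frac{L_i}L.
\]
Using first $\e^a\ge1+a$ and then $\log a\le a-1$, we obtain
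\begin{equation}\label{eq:key}
\e^{-\gamma_0(\Pi-V)}\ge L\bigg(1-\sum_i\frac{\gamma_0}{\gamma_i}\log\frac{L_i}L\bigg)\ge L+\sum_i\frac{\gamma_0}{\gamma_i}(L-L_i).
\end{equation}
Since $p$ is constant, \eqref{eq:mean} gives $\E^\alpha[L]=1\ge\E^\alpha[L_i]$, and the bound follows.

\medskip
If $y=r$ and $x=x^\star$, the left-hand side of \eqref{eq:key} is $L$, so the bound is attained. Conversely, equality forces $y=r$ and $L_i=L$ for every $i$. The exponential processes ending at $L_i$ and $L$ then have terminal mean one, so they are martingales with the same terminal value. They coincide, whence $\Delta^i=0$.
\end{proof}

\paragraph{How to read the inequality.}
The density $L$ is the principal's normalised marginal utility at the candidate optimum, so that $p$ is a price of risk. The inequality $\E^\alpha[L_i]\le\E^\alpha[L]$ plays the role of a budget constraint for contract $i$. If $L_i$ comes from a strict local martingale, the bound only becomes stronger. This is why no martingale assumption is needed.

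\subsubsection{General optimal contract}

To loadings $z=(z^Q,z^S)\in\R^{n\times n}\times\R^n$ on the signals and on the return of $S$, associate the exposures
\[
x^i(z)\coloneqq\sum_j\nu_jz^{Q,i,j}e_j+z^{S,i}v=\sum_j\big(\nu_jz^{Q,i,j}+b_jz^{S,i}\big)e_j+z^{S,i}w.
\]
The map $z\longmapsto x(z)$ is a linear bijection onto $H^n$, and $x^i(z)\cdot u_i=z^{Q,i,i}$. Set
\[
f(z)\coloneqq\frac{g(x(z))}n,\qquad
F^i(z)\coloneqq\frac{(z^{Q,i,i})^2}{2c_i}+\sum_{j\ne i}\frac{z^{Q,j,j}z^{Q,i,j}}{c_j}+\mu z^{S,i}-\frac{\gamma_i}2\|x^i(z)\|^2.
\]
Expanding the norms in the orthogonal basis $(e_1,\dots,e_n,w)$ shows that these are the functions $f$ and $F^i$ of \cite[Section 2.2]{BPT}. By \eqref{eq:dyn}, if $x=x(Z)$ for an integrand $Z$, then \eqref{eq:pay}--\eqref{eq:ic} are equivalent to
\begin{equation}\label{eq:Z}
\xi^iS_T=y_i-\int_0^TF^i(Z_t)\d t+\sum_j\int_0^TZ^{Q,i,j}_t\d Q^j_t+\int_0^TZ^{S,i}_t\frac{\d S_t}{S_t},\qquad\alpha^i=\frac{Z^{Q,i,i}}{c_i}.
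\end{equation}
Let $\Cc$ be the set of pairs $(\xi,\alpha)$, with $\alpha\in\Ac$, that satisfy at least one of the following conditions:
\begin{itemize}
\item[$(a)$] the pair is feasible, $\xi$ is $\Gc_T$-measurable, and $\alpha$ is $\G$-adapted;
\item[$(b)$] \eqref{eq:Z} holds for all $i$, for some $y\ge r$ and some $\F$-progressive integrand $Z$.
\end{itemize}

\begin{theorem}\label{th:main}
The function $f$ has a unique maximiser $z^\star$, given explicitly in Proposition~{\rm\ref{prop:FOC}}. Define $\alpha^{\star,i}\coloneqq z^{Q,i,i,\star}/c_i$ and
\[
\xi^{\star,i}\coloneqq S_T^{-1}\bigg(r_i-TF^i(z^\star)+\frac{\sigma^2T}2z^{S,i,\star}+\sum_jz^{Q,i,j,\star}\big(Q^j_T-Q^j_0\big)+z^{S,i,\star}\log\frac{S_T}{S_0}\bigg).
\]
Then $(\xi^\star,\alpha^\star)$ satisfies both $(a)$ and $(b)$, and is the unique maximiser of $J_{\rm P}$ on $\Cc$. Its value is
\[
J_{\rm P}(\xi^\star,\alpha^\star)=-\exp\bigg(-\frac{\gamma_{\rm P}}n\sum_i(q^i_0-r_i)-\gamma_{\rm P}Tf(z^\star)\bigg).
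\]
\end{theorem}

\begin{proof}
The quadratic function $f$ is strictly concave, and $x(z^\star)$ maximises $g$ on $H^n$. Since $\int_0^T\d S_t/S_t=\log(S_T/S_0)+\sigma^2T/2$, the pair $(\xi^\star,\alpha^\star)$ satisfies \eqref{eq:Z} with $y=r$ and $Z=z^\star$. It is feasible by Proposition~\ref{prop:agents}.$(ii)$, so it also satisfies $(a)$. Every pair in $\Cc$ is generated by some $y\ge r$ and some $H^n$-valued $x$, by Proposition~\ref{prop:agents}.$(i)$ in case $(a)$ and by \eqref{eq:Z} in case $(b)$. We conclude by Proposition~\ref{prop:principal} with $E=H$.
\end{proof}

\begin{remark}[Comparison with the original statement]
The contract $\xi^\star$ is that of {\rm\cite[Theorem 2.1]{BPT}}. The optimisation in {\rm\cite[Section 2.2.1]{BPT}} runs over those pairs in $(b)$ that satisfy an additional moment condition and an additional martingale condition; the process $Z^S$ there is ours divided by $S$. Condition $(a)$ is the information structure of {\rm\cite{HS}}. In $(a)$, it is enough that $\alpha$ be an equilibrium against $\G$-adapted deviations, because the deviation in our proof is then $\G$-adapted. Theorem~{\rm\ref{th:main}} makes no claim about an equilibrium that is neither $\G$-adapted nor of the form \eqref{eq:Z}, even when the contract is $\Gc_T$-measurable. Such pairs also lie outside the optimisation carried out in {\rm\cite{BPT}}.
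\end{remark}

\subsubsection{First-order conditions}

The maximiser of $g$ on $E^n$ is characterised by
\begin{equation}\label{eq:FOC}
\gamma_ix^i-\gamma_0x^0-\frac{1-x^i\cdot u_i}{c_i}\,u_i\ \perp\ E,\qquad i\in\{1,\dots,n\}.
\end{equation}
This is the risk-sharing rule of Borch \cite{Bor}, with a correction in the one direction that agent $i$ controls. To state the solution for $E=H$, set
\begin{gather*}
A_i\coloneqq\gamma_i+\frac1{c_i\nu_i^2},\quad
\delta_i\coloneqq1-\frac{\gamma_i}{A_i}=\frac1{1+\gamma_ic_i\nu_i^2},\quad
\kappa_i\coloneqq1+\gamma_0\bigg(\sum_j\frac1{\gamma_j}-\frac{\delta_i}{\gamma_i}\bigg),\quad
d_i\coloneqq\frac{\nu_i(1-\delta_i)}{\kappa_i},\\
m_i\coloneqq\frac{b_i\delta_i}{\kappa_i},\quad
\lambda\coloneqq\frac{\gamma_0\|w\|^2}n,\quad
\mu_i\coloneqq\frac{\gamma_i\|w\|^2+b_i\delta_i(\gamma_ib_i+\gamma_0m_i)}n>0,\quad
\ell_i\coloneqq\frac{b_i\delta_i(\gamma_0d_i-\gamma_i\nu_i)}n.
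\end{gather*}
Since $\|w\|^2=\sigma^2(1-\sum_j\rho_j^2/n)$, these agree with the constants of \cite[Section 2.2.3]{BPT}, with the subscript $n$ dropped. The next formulas are \cite[Equation (2.7)]{BPT}, written coordinate-wise.

\begin{proposition}[Explicit maximiser]\label{prop:FOC}
The maximiser of $f$ is given by
\[
z^{S,i,\star}=\frac1{\mu_i}\bigg(\ell_i-\frac{\lambda\sum_j\ell_j/\mu_j}{1+\lambda\sum_j1/\mu_j}\bigg),\qquad
\nu_jz^{Q,i,j,\star}=
\begin{cases}
\dfrac{\gamma_0}{\gamma_i}K_j-b_jz^{S,i,\star},&j\ne i,\\[0.9em]
\dfrac1{A_i}\Big(\gamma_0K_i-\gamma_ib_iz^{S,i,\star}+\dfrac1{c_i\nu_i}\Big),&j=i,
\end{cases}
\]
where $K_j=d_j-m_jz^{S,j,\star}$.
\end{proposition}

\section{Optimal contract under unrestricted information}\label{sec:info}

We now let the principal choose among all feasible pairs. Nothing in this section is needed for Theorem~\ref{th:main}. Set $\tau\coloneqq\sum_{i=0}^n1/\gamma_i$ and
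\[
k_i\coloneqq\frac{\gamma_i\tau-1}{c_i\gamma_i\tau+(\tau-1/\gamma_i)\|u_i\|^2}>0,\qquad
\hat p\coloneqq\frac1\tau\bigg(\nu-\sum_j\frac{k_j}{\gamma_j}u_j\bigg),\qquad
\hat x^i\coloneqq\frac{\hat p+k_iu_i}{\gamma_i}.
\]

\begin{proposition}[All Brownian motions contractible]\label{prop:full}
The pair generated by $(r,\hat x)$ is the unique maximiser of $J_{\rm P}$ over all feasible pairs. It equals $(\xi^\star,\alpha^\star)$ if $n=1$ or $\rho_1=\dots=\rho_n=0$. In every other case, it gives the principal strictly more.
\end{proposition}

\begin{proof}
Let $x$ maximise $g$ on $(\R^{2n})^n$. By Propositions~\ref{prop:agents} and~\ref{prop:principal} with $E=\R^{2n}$, the unique optimal pair is generated by $(r,x)$. With $p\coloneqq\gamma_0x^0$ and $k_i'\coloneqq(1-x^i\cdot u_i)/c_i$, condition \eqref{eq:FOC} reads $\gamma_ix^i=p+k'_iu_i$. Dividing by $\gamma_i$ and summing gives $\nu=\tau p+\sum_jk'_ju_j/\gamma_j$. The vectors $u_j$ are orthogonal and $\nu\cdot u_i=1$, so the inner products of these two identities with $u_i$ are
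\[
\gamma_i(1-c_ik'_i)=p\cdot u_i+k'_i\|u_i\|^2,\qquad1=\tau\,p\cdot u_i+k'_i\|u_i\|^2/\gamma_i.
\]
Eliminating $p\cdot u_i$ gives $k'_i=k_i$. Hence $p=\hat p$ and $x=\hat x$.

\medskip
By strict concavity, $\hat x=x(z^\star)$ if $\hat x\in H^n$, and $g(\hat x)>g(x(z^\star))$ otherwise. If every $u_i$ lies in $H$, then $\hat x\in H^n$. The converse holds because $k_iu_i=\gamma_i\hat x^i-\gamma_0\hat x^0$ and $k_i>0$. Finally, the last $n$ coordinates of $w$ are all non-zero, so $u_i\in H$ if and only if $n=1$ or $\rho_i=0$.
\end{proof}

\paragraph{Interpretation of the gap.}
Each process $\rho_iB^i+\sqrt{1-\rho_i^2}\,W^i$ has a law that does not depend on the actions, and filters noise out of $Q^i$ when $\rho_i\ne0$. The traded factor reveals only the sum of these $n$ processes. Observing them separately is valuable, in line with the informativeness principle of Holmstr\"om \cite{Hol}. The gap is not an integrability effect, since the payments under both optimal contracts are affine in $X_T$.

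\appendix
\section{Technical proofs}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
In the completed filtration of a finite-dimensional Brownian motion, every strictly positive martingale starting from $1$ is the stochastic exponential of an integral against that Brownian motion, see \cite[Sections V.3 and VIII.1]{RY}. Applying this in $\F$ under $\P$, we can write $\zeta\,\Ec^0(\theta^\alpha)=\Ec^0(\theta^\alpha+\phi)$ for some integrand $\phi$. Then $\zeta=\Ec^\alpha(\phi)$ by \eqref{eq:prod}.

\medskip
In the $\G$-adapted case, let $\bar\theta$ be the projection of $\theta^\alpha$ on $H$, so that $\Ec^0(\theta^\alpha)=\Ec^0(\bar\theta)\,\Ec^0(\theta^\alpha-\bar\theta)$. The last factor has $\P$-conditional mean one given $\Gc_T$, because the projection of $X$ on $H^\perp$ is a Brownian motion independent of $\Gc_T$. Hence $\zeta\,\Ec^0(\bar\theta)$ is $\Gc_T$-measurable with $\P$-mean one. The same theorem, applied in $\G$, gives $\zeta\,\Ec^0(\bar\theta)=\Ec^0(\bar\theta+\phi)$, where $\phi$ is $\G$-adapted and $H$-valued. Since $\phi\cdot\bar\theta=\phi\cdot\theta^\alpha$, we again obtain $\zeta=\Ec^\alpha(\phi)$.
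\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:FOC}]
We drop the stars, and write $s_i\coloneqq z^{S,i}$, $K_j\coloneqq x^0(z)\cdot e_j$, and $\eta_i\coloneqq(1-z^{Q,i,i})/(c_i\nu_i)$.

\medskip
\emph{Step $1$: the directions $e_j$.} Testing \eqref{eq:FOC} against $e_j$ gives
\begin{equation}\label{eq:ej}
\nu_jz^{Q,i,j}+b_js_i=\frac{\gamma_0K_j+\eta_i\mathbf 1_{\{i=j\}}}{\gamma_i},
\end{equation}
which rearranges to the stated formula for $z^Q$. We now use \eqref{eq:ej} twice, first with $i=j$ and $\nu_jz^{Q,j,j}=\nu_j-c_j\nu_j^2\eta_j$, and then summed over $i$:
\[
\eta_j=\delta_j\big(\gamma_j(\nu_j+b_js_j)-\gamma_0K_j\big),\qquad
\nu_j-K_j=\gamma_0K_j\sum_i\frac1{\gamma_i}+\frac{\eta_j}{\gamma_j}.
\]
Hence $K_j=d_j-m_js_j$ and $\eta_j=\delta_j\big(\gamma_j\nu_j-\gamma_0d_j+(\gamma_jb_j+\gamma_0m_j)s_j\big)$.

\medskip
\emph{Step $2$: the direction $w$.} Testing \eqref{eq:FOC} against $w$ gives $\|w\|^2(\gamma_is_i+\gamma_0\sum_js_j)+b_i\eta_i=0$. By Step~$1$, this is
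\[
\mu_is_i+\lambda\sum_js_j=\ell_i.
\]
Dividing by $\mu_i$ and summing, we find $\sum_js_j=(\sum_j\ell_j/\mu_j)/(1+\lambda\sum_j1/\mu_j)$, and the formula for $s_i$ follows.
\end{proof}

\end{document}
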